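# Approximation from Digit Dictionaries beyond the Greedy Rate

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A vector can be approximated by expanding its coordinates in base $M$, gaining one digit of accuracy with each term. This paper asks whether a term can be worth more than one digit, for every vector, when the number of terms is comparable to the dimension.

For a dictionary $\mathcal D\subset\mathbb R^n$, let $\Sigma_m(\mathcal D)$ consist of the linear combinations of at most $m$ of its elements. With $B_p^n$ the unit ball of $\ell_p^n$, put
$$\sigma_m(B_p^n,\mathcal D)_q:=\sup_{x\in B_p^n}\ \inf_{y\in\Sigma_m(\mathcal D)}\|x-y\|_q .$$
Let $M\ge2$ be an integer. We call the elements of $\{0,\dots,M-1\}^n$ *digit vectors* and write $\mathbf 1:=(1,\dots,1)$. DeVore and Temlyakov [DT] introduced the dictionaries
$$\mathcal V_M:=\{(2a+\mathbf 1)/M-\mathbf 1:\ a\text{ is a digit vector}\}.$$
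Up to scaling, $\mathcal V_3=\{-1,0,1\}^n$ and $\mathcal V_2=\{-1,1\}^n$. Theorem 4.1 of [DT], whose proof also covers $M=2$, shows that the $\ell_\infty$-greedy algorithm gives
$$\sigma_m(B_\infty^n,\mathcal V_M)_\infty\le M^{-m}.\tag{1.1}$$
Their Corollary 2.2, which uses only the size of the dictionary, gives
$$\sigma_m(B_\infty^n,\mathcal V_M)_\infty\ge CM^{-mn/(n-m)},\qquad m\le n/2.\tag{1.2}$$

The two exponents are asymptotically equal when $m=o(n)$, and they separate as $m$ grows. Since the error vanishes at $m=n$, there are two natural possibilities. The error might stay near $M^{-m}$ until the last few terms, or its decay might accelerate as (1.2) suggests. We show that it accelerates.

By Theorems 2.1 and 4.2, there is an absolute constant $c>0$ such that
$$\frac1{m+1}M^{-mn/(n-m)}\le\sigma_m(B_\infty^n,\mathcal V_M)_\infty\le2^{-cmn/(n-m)},\qquad1\le m<n.\tag{1.3}$$
For each fixed $M$, this determines the order of $\log(1/\sigma_m)$ for all $m<n$. In particular, the error with $n-1$ terms is $\exp(-\Theta(n^2))$, whereas (1.1) has an exponent of order $n$.

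The constant $c$ is small, so (1.3) does not improve (1.1) when $m\le n/2$. A different argument (Theorem 6.1) shows that for fixed $M$ and $0<\alpha<1$,
$$\sigma_m(B_\infty^n,\mathcal V_M)_\infty\le M^{-\left(\ln\frac1{1-\alpha}-o(1)\right)n},\qquad m=\lfloor\alpha n\rfloor,\quad n\to\infty.\tag{1.4}$$
Thus (1.1) is off by an exponential factor for every fixed $\alpha$. At $\alpha=1/2$, the coefficient of $n$ rises from $1/2$ to $\ln2$, and by (1.2) it cannot exceed $1$. We do not determine the sharp constants in these exponents, and we make no claim of computational efficiency.

Approximation from $\mathcal V_2$ also appears as multi-bit binary quantization (see [PTT]). The closest work on exact representation concerns the *rank* of a set of integers, the least number of weights having all its elements as subset sums. Moulton [Mo], Develin [D] and Mills [Mi] studied this notion, in particular for sequences of powers and for sets whose rank equals their cardinality. Positive weights are treated in [CKSY].

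Any $n$ integers of $L$ bits trivially need at most $\min(n,L)$ weights. In Section 7 we allow integer weights of either sign and prove that $(1-1/e+o(1))n$ weights suffice when $L=n$. We also prove that the least $L$ for which $n$ weights can be necessary has order $n^2$. We know of no earlier worst-case upper bounds of the form (1.3) or (1.4) in either setting.

Two examples indicate what the proofs must overcome.

**I.** If the $m$ coefficients are fixed in advance, there are at most $M^{mn}$ approximants. By volume, they cannot approximate the cube to better than $M^{-m}$. Any gain must therefore come from adapting the coefficients. To prove (1.4), we readjust the coefficients of the earlier terms whenever new digits are computed.

**II.** The relation $x_3=x_1+x_2$ lets us represent $(x_1,x_2,x_3)$ by two zero-one vectors. To prove (1.3), we find many integer relations, each saving one term. The pigeonhole principle supplies relations, but not necessarily useful ones. For instance, if $x_i=p_1\cdots p_n/p_i$ with distinct primes $p_i$, then the $i$th coefficient of every relation is divisible by $p_i$. For this reason we control sums of coefficients rather than individual ones.

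## 2. A LOWER ESTIMATE FOR ALL $m<n$

We first adapt the volume argument of [DT] to the full range of $m$.

**THEOREM 2.1.** *If $|\mathcal D|=N$ and $1\le m<n$, then*
$$\sigma_m(B_\infty^n,\mathcal D)_\infty\ge(m+1)^{-1}N^{-m/(n-m)}.$$

*Proof.* Denote the left side by $\sigma$. The set $\Sigma_m(\mathcal D)$ is covered by $N^m$ subspaces of dimension $m$. Let $Y$ be one of them. In an $n\times m$ basis matrix of $Y$, choose a set $J$ of $m$ rows whose determinant has the largest modulus. By Cramer's rule, there are $t_{ij}\in[-1,1]$ with $y_i=\sum_{j\in J}t_{ij}y_j$ for all $y\in Y$ and $i\notin J$.

If $x$ is within $\sigma$ of $Y$, then $|x_i-\sum_{j\in J}t_{ij}x_j|\le(m+1)\sigma$ for $i\notin J$. Such $x$ occupy at most the fraction $((m+1)\sigma)^{n-m}$ of the cube. Hence $N^m((m+1)\sigma)^{n-m}\ge1$. ■

*Remark 2.1.* The dictionary $\mathcal V_M$ contains a nonzero multiple of $\mathbf 1$. Therefore the span of $\mathbf 1$ and any $m-1$ digit vectors lies in $\Sigma_m(\mathcal V_M)$.

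*Remark 2.2.* For $1\le p,q\le\infty$, the ratio of $\sigma_m(B_p^n,\mathcal D)_q$ to $\sigma_m(B_\infty^n,\mathcal D)_\infty$ lies in $[1/n,n]$. So (1.3) and (1.4) carry over to all $p,q$ up to a factor $n$.

## 3. LATTICES GENERATED BY ZERO-ONE VECTORS

For $\Lambda\subset\{1,\dots,n\}$, let $e_\Lambda$ be its indicator vector, and put $w(\Lambda):=\sum_{i\in\Lambda}w_i$.

Let $w\in\mathbb Z^n$ and let $Z$ be a positive integer. A *$Z$-chain for $w$* is a sequence of disjoint sets $\Lambda_1,\dots,\Lambda_s$, called *links*, whose *values* $z_j:=w(\Lambda_j)$ satisfy
$$z_1=1,\qquad1\le z_j\le\min(Z,\,z_1+\dots+z_{j-1})\quad(j\ge2),\qquad z_1+\dots+z_s\ge Z.$$
This is a variant of the classical condition for a complete sequence. By induction, every integer in $[0,z_1+\dots+z_j]$ is a subset sum of $z_1,\dots,z_j$. Consequently:

(a) every integer in $[0,Z]$ is a subset sum of the values;

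(b) every integer $z\in[2,Z]$ is a subset sum of the values smaller than $z$.

For (b), take the longest initial segment of values smaller than $z$. Either it is the whole chain or the next value is at least $z$. In both cases its sum is at least $z$.

**LEMMA 3.1.** *Let $G_1,\dots,G_k$ be disjoint sets of indices and let $w^1,\dots,w^k\in\mathbb Z^n$. Suppose that, for each $\nu$,*

(i) *$\|w^\nu\|_\infty\le Z$, and $w^\nu$ vanishes on $G_\mu$ for $\mu\ne\nu$;*

(ii) *$G_\nu$ contains four mutually disjoint $Z$-chains, two for $w^\nu$ and two for $-w^\nu$.*

*Then the group $\mathcal L:=\{y\in\mathbb Z^n:\langle w^\nu,y\rangle=0,\ 1\le\nu\le k\}$ is generated by $n-k$ zero-one vectors.*

*Proof.* Let $\ell$ be the total number of links. For each $\nu$, fix links $P_\nu,Q_\nu\subset G_\nu$ with $w^\nu(P_\nu)=1$ and $w^\nu(Q_\nu)=-1$. To each link $\Lambda\ne P_\nu$ in $G_\nu$ we assign a zero-one vector of $\mathcal L$.

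- If $w^\nu(\Lambda)=-1$, take $e_\Lambda+e_{P_\nu}$.
- If $w^\nu(\Lambda)=1$, take $e_\Lambda+e_{Q_\nu}$.
- Otherwise, use (b) to find links of smaller value, in a chain of the opposite sign, that cancel $w^\nu(\Lambda)$. Add their indicators to $e_\Lambda$.

This gives $\ell-k$ vectors.

Next mark one index in each link, and let $i$ be any of the $n-\ell$ unmarked indices. For each $\nu$, there are chains of both signs in $G_\nu$ that avoid $i$. By (a), some union $D_\nu$ of their links has $w^\nu(D_\nu)=-w_i^\nu$. Assign to $i$ the zero-one vector $e_{\{i\}}+\sum_\nu e_{D_\nu}\in\mathcal L$.

Let $\Gamma\subset\mathcal L$ be generated by the $n-k$ assigned vectors. By induction on the value, the group $\Gamma+\sum_\nu\mathbb Ze_{P_\nu}$ contains the indicator of every link. It therefore contains $e_{\{i\}}$ for every unmarked $i$, and then for every marked $i$. So each $y\in\mathcal L$ can be written as $\gamma+\sum_\nu t_\nu e_{P_\nu}$ with $\gamma\in\Gamma$. Taking the inner product with $w^\nu$ gives $t_\nu=0$. ■

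## 4. AN UPPER ESTIMATE FOR ALL $m<n$

**THEOREM 4.1.** *There is an absolute constant $c_0>0$ with the following property. If $k$ is an integer with $1\le k\le c_0n$, then every $x\in\mathbb Z^n$ with $\|x\|_\infty\le2^{c_0n^2/k}$ is an integer combination of $n-k$ zero-one vectors.*

We fix $x$ and prepare for the proof. Let $T=2^R$ be the largest power of two not exceeding $n/(768k)$, and put
$$H:=2^T,\qquad Z:=H^{14},\qquad N:=\lfloor n/128\rfloor,\qquad d:=\lfloor N/256\rfloor .$$
Since $n\ge n/k\ge1/c_0$, a sufficiently small $c_0$ ensures that
$$T\ge8,\qquad d\ge\max(8,R),\qquad\|x\|_\infty\le H^{d/2}.$$

A *relation* is a vector $w\in\mathbb Z^n$ with $\langle w,x\rangle=0$. It is *short* if $\|w\|_\infty\le H$. The $(H+1)^d$ combinations of any $d$ coordinates of $x$ with coefficients in $\{0,\dots,H\}$ take at most $dH^{1+d/2}+1<(H+1)^d$ values. Subtracting two that coincide and dividing by the greatest common divisor, we obtain:
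$$\text{every set of $d$ indices supports a short relation whose coordinates have gcd }1.\tag{4.1}$$

Let $I_0$ be a maximal set that supports no nonzero short relation. Then $|I_0|<d$. For each $i\notin I_0$, fix a short relation supported in $I_0\cup\{i\}$ whose $i$th coordinate $q_i$ lies in $[1,H]$.

Suppose that $I_1,\dots,I_{32}$ are disjoint sets of size $N$ outside $I_0$, and put $I:=I_0\cup\dots\cup I_{32}$. We make two definitions relative to these sets.

- An index $i\notin I$ is *dominant* if, for each $l=1,\dots,32$, some nonzero short relation $w$ supported in $I_l\cup\{i\}$ has $w_i=\|w\|_\infty$.
- For a nonempty set $\Lambda$ disjoint from $I$, let $g(\Lambda)$ be the gcd of the numbers $w(\Lambda)$, over all short relations $w$ supported in $I\cup\Lambda$.

Note that $g(\Lambda)$ divides $q_i$ for every $i\in\Lambda$. The next lemma uses a symmetrization familiar from random sampling in linear programming (cf. [GW]).

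**LEMMA 4.1.** *The sets $I_1,\dots,I_{32}$ can be chosen so that the complement of $I$ contains the following objects, all mutually disjoint:*

(i) *$4k\cdot24T$ dominant indices;*

(ii) *for each $r=1,\dots,R$, a family of $4k\cdot2^{R-r+3}$ sets $\Lambda$ with $|\Lambda|=r+1$ and $\log_2g(\Lambda)<2^{R-r}$.*

*Proof.* Outside $I_0$, choose at random, uniformly and disjointly, the sets $I_l$ and twice as many candidates of each kind as are required. There is room for this. Indeed, $|I|\le n/2$, and the candidates occupy
$$8k\Big(24T+\sum_{r=1}^R(r+1)2^{R-r+3}\Big)\le384kT\le n/2$$
indices.

In any set $J$, fewer than $d$ indices $i$ fail to satisfy $w_i=\|w\|_\infty$ for some nonzero short relation $w$ supported in $J$. Otherwise (4.1), applied to $d$ failing indices, gives a contradiction. For a candidate index $i$, condition on $J=I_l\cup\{i\}$. Then $i$ is uniform in $J$. Hence $i$ fails to be dominant with probability at most $32d/(N+1)\le1/8$.

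Now let $\Lambda$ be a candidate set of size $r+1$. Pick $i\in\Lambda$ uniformly and put $\Lambda':=\Lambda\setminus\{i\}$. Condition on $i$ and on $J:=I_1\cup\Lambda'$, so that $\Lambda'$ is a uniform $r$-subset of $J$.

For a prime $p$, let $W\subset\mathbb F_p^J$ be the space of vectors orthogonal modulo $p$ to all short relations supported in $J$. Then $\dim W<d$. Otherwise $W$ would project onto $\mathbb F_p^D$ for some set $D$ of $d$ indices, and every short relation supported in $D$ would vanish modulo $p$, contrary to (4.1).

The elements of $W$ are thus determined by a fixed set of at most $d$ coordinates. So $W$ contains at most $\sum_{j\le r}\binom dj\le\binom{d+r}r$ indicators of $r$-sets. If $p\mid g(\Lambda)$, then $e_{\Lambda'}\in W$. The conditional probability that $p\mid g(\Lambda)$ is therefore at most
$$\binom{d+r}r\Big/\binom{N+r}r\le(2d/N)^r\le128^{-r}.$$
Since $g(\Lambda)\mid q_i$, summing over the prime factors of $q_i$ with multiplicity gives
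$$\mathbb E\log_2g(\Lambda)\le128^{-r}\log_2H=128^{-r}2^R.$$
By Markov's inequality, $\Lambda$ violates the bound in (ii) with probability at most $64^{-r}$.

Applying Markov's inequality again, the probability that more than half the candidates of some kind fail is at most $1/4+2\sum_{r\ge1}64^{-r}<1$. ■

*Proof of Theorem 4.1.* We first attach to each object of Lemma 4.1, regarded as a set $\Lambda$, a relation $v$ supported in $I\cup\Lambda$ with $v(\Lambda)>0$.

Let $\Lambda$ be a set from (ii), and fix $i\in\Lambda$. The residues of the numbers $w(\Lambda)$ defining $g(\Lambda)$ generate a subgroup of $\mathbb Z/q_i\mathbb Z$ that contains $g(\Lambda)$. Every element of this subgroup is a sum of fewer than $q_i$ generators. So some relation $v'$ supported in $I\cup\Lambda$ has $\|v'\|_\infty\le H^2$ and $v'(\Lambda)\equiv g(\Lambda)\pmod{q_i}$. Add to it a suitable multiple of the relation defining $q_i$, with multiplier at most $(r+1)H^2+1$ in modulus. This gives
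$$v(\Lambda)=g(\Lambda),\qquad\|v\|_\infty\le(r+2)H^3\le H^4.\tag{4.2}$$

For a dominant index $i$, multiply each of its 32 relations by a positive integer so that the $i$th coordinate lies in $[H,2H]$. Their sum $v$ satisfies
$$32H\le v_i\le64H,\qquad|v_j|\le2H\le v_i/16\quad(j\in I).\tag{4.3}$$

Divide the objects of each kind equally among $4k$ batches. From one batch we build a chain, using the sets of (ii) in order of decreasing $r$ and then the dominant indices.

The first set has $g(\Lambda)=1$ and receives the value $1$. At a later link $\Lambda$, let $S$ be the sum of the earlier values. Provided that $v(\Lambda)\le S$, assign the value
$$z:=v(\Lambda)\lfloor S/v(\Lambda)\rfloor\in(S/2,S].$$
This multiplies $S$ by a factor between $\sqrt2$ and $2$.

We check the proviso. The eight sets with $r=R$ have $g(\Lambda)=1$ and produce $S=2^7$. Suppose that $r<R$ and that $\log_2S\ge2^{R-r+1}$ when the sets of size $r+1$ are reached. All $2^{R-r+3}$ of them are then admissible, and afterwards $\log_2S\ge2^{R-r+2}$. By induction, all the sets of (ii) in the batch can be used. There are fewer than $8T$ of them, so at this point
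$$H^2\le S\le H^8.$$

Since $64H\le H^2$, the dominant indices are now admissible. We use them until $S\ge Z$ for the first time, which takes at most $24T$ steps. At the end $S<2Z$, and all values are less than $Z$.

Let $u$ be the sum of the relations $(z/v(\Lambda))v$ over the links used. These links form a $Z$-chain for $u$, and $u$ is supported in their union together with $I$. By (4.2), the sets of (ii) contribute at most $H^{12}$ in total to the modulus of any coordinate. With (4.3), this gives
$$\|u\|_\infty\le Z,\qquad|u_j|\le H^{12}+2Z/16\le Z/4\quad(j\in I).$$

Finally, arrange the batches in $k$ groups of four. Let $G_\nu$ be the union of the links in the $\nu$th group, and combine its four relations as $w^\nu:=u^1+u^2-u^3-u^4$. The hypotheses of Lemma 3.1 hold, and $x\in\mathcal L$. ■

**THEOREM 4.2.** *With $c:=c_0/2$, we have for all $M\ge2$ and $1\le m<n$*
$$\sigma_m(B_\infty^n,\mathcal V_M)_\infty\le2^{-cmn/(n-m)}.$$

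*Proof.* Put $k:=n-m+1\le2(n-m)$. If $k>c_0n$, then $cn/(n-m)<1$, and (1.1) suffices.

Otherwise, let $X:=2^{c_0n^2/k}$ and $x\in B_\infty^n$. Round the coordinates of $Xx$ toward zero. By Theorem 4.1, the result lies in the span of $n-k=m-1$ zero-one vectors. By Remark 2.1, the $m$-term error for $x$ is at most $1/X\le2^{-cmn/(n-m)}$. ■

## 5. ROUNDING ALONG A SUBSPACE

This section contains three lemmas needed for (1.4). For $\kappa>0$, call a subspace $Y\subset\mathbb R^n$ *$\kappa$-generic* if no $w\in\mathbb Z^n$ with $0<\|w\|_1\le n^{1+\kappa}$ is orthogonal to it. The first lemma says that a moderate shift along such a subspace brings any vector close to $\mathbb Z^n$.

We use Banaszczyk's transference theorem [B]. Let $\mathcal L$ be a full-rank lattice and $U$ a symmetric convex body in a Euclidean space of dimension $d$. The theorem states that the covering radius of $\mathcal L$ with respect to $U$, times the first minimum of the dual lattice with respect to the polar of $U$, is at most $Cd(1+\ln d)$. Here $C$ is absolute.

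**LEMMA 5.1.** *Let $n\ge2$, and let $Y$ be $\kappa$-generic and spanned by digit vectors. Every $u\in\mathbb R^n$ can be written as $u=z+y+\eta$, with $z\in\mathbb Z^n$, $y\in Y$ and*
$$\|y\|_\infty\le M\sqrt{n\ln(2n)},\qquad\|\eta\|_\infty\le Cn^{-\kappa}\ln n,\tag{5.1}$$
*where $C\ge1$ is absolute.*

*Proof.* Let $P$ be the orthogonal projection onto $Y^\perp$. Within $Y^\perp$, the lattice $P\mathbb Z^n$ has dual $\mathbb Z^n\cap Y^\perp$, and the body $PB_\infty^n$ has polar $B_1^n\cap Y^\perp$. The transference theorem gives $Pu=Pz+P\eta$, with $z\in\mathbb Z^n$ and $\eta$ as in (5.1). If $Y=\mathbb R^n$, we simply take $z=\eta=0$.

Write $u-z-\eta=\sum_lt_la^l$ in a basis of $Y$ consisting of digit vectors. Round the $t_l$ independently to adjacent integers $t_l'$ with $\mathbb Et_l'=t_l$, and put $y:=\sum_l(t_l-t_l')a^l$. By Hoeffding's inequality, each coordinate of $y$ exceeds $M\sqrt{n\ln(2n)}$ in modulus with probability at most $2(2n)^{-2}$. So some rounding satisfies (5.1). It remains to add $\sum_lt_l'a^l$ to $z$. ■

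The digits of an arbitrary vector need not span a generic subspace. We shall alter some of them at random, and the next lemma makes the alterations cheap to correct. Representations of powers as subset sums are the subject of [Mo]. The construction below uses the disjoint recovery sets of coding theory (cf. [FVY]).

**LEMMA 5.2.** *Let $K$ be a positive integer, let $p\ge M^K$ be prime, and put $b:=Kp^2$. There is a list of $4b/K$ integers having every $\pm M^l$, $0\le l<b$, as a subset sum.*

*Proof.* Place the numbers $M^{Kj}$, $0\le j<p^2$, at the points of $\mathbb F_p^2$. The list consists of these numbers, their sums along the $p^2$ nonvertical lines, and the negatives of all of these.

The number at a point equals the sum along a line through that point, minus the numbers at the other points of the line. For $0\le t<K$, add this identity over $M^t\le p$ nonvertical lines through the point. These lines meet nowhere else, so we obtain $M^{Kj+t}$ without using any member of the list twice. Negatives are obtained symmetrically. ■

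For $v\in\mathbb Z^N$, put $\rho(v):=\sup_t\mathbb P(\sum_i\xi_iv_i=t)$, where the $\xi_i$ are independent and uniform on $\{0,1\}$. Changing the signs of coordinates does not change $\rho$. If $v$ has $s\ge1$ nonzero coordinates, Erdős's inequality [E] gives
$$\rho(v)\le2^{-s}\binom s{\lfloor s/2\rfloor}\le\min(1/2,s^{-1/2}).\tag{5.2}$$

We also use the inverse theorem of Nguyen and Vu [NV, Theorem 2.1]. Given $A>0$ and $0<\varepsilon<1$, there is a constant $C_1$ such that the following holds for large $N$. If $\rho(v)\ge N^{-A}$, there are numbers $g_1,\dots,g_r$ and nonnegative integers $L_1,\dots,L_r$ with
$$r\le C_1,\qquad\prod_j(2L_j+1)\le C_1\rho(v)^{-1}N^{-r/2},\tag{5.3}$$
such that all but at most $\varepsilon N$ coordinates of $v$ have the form $\sum_jk_jg_j$ with integers $|k_j|\le L_j$. The counting below follows the method described in [NV, Section 1].

**LEMMA 5.3.** *Fix $0<\beta<1$ and $0<\kappa<\beta/(2(1-\beta))$. Then*
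$$\sum_{v\in\mathbb Z^N,\ 0<\|v\|_1\le N^{1+\kappa}}\rho(v)^{\beta N}\to0,\qquad N\to\infty.$$

*Proof.* Put $A:=\kappa+3$, and choose $\varepsilon>0$ with
$$A\varepsilon<\min\big(\beta/4,\ \beta/2-\kappa(1-\beta)\big).$$
At most $N^{As}$ vectors in the sum have $s$ or fewer nonzero coordinates. By (5.2), those with at most $\varepsilon N$ nonzero coordinates contribute at most
$$N^{A\sqrt N}2^{-\beta N}+N^{A\varepsilon N}N^{-\beta N/4}=o(1).$$

Every remaining $v$ has $\rho(v)\ge(\|v\|_1+1)^{-1}\ge N^{-A}$. So (5.3) applies, and $r\ge1$ because more than $\varepsilon N$ coordinates are nonzero. Split these vectors into $O(\ln N)$ dyadic classes $t/2<\rho(v)\le t$. Fix a nonempty class and put $D:=t^{-1}N^{-1/2}$.

There are at most $2^NN^{A\varepsilon N}$ choices for the exceptional positions and their values. There are $N^{O(1)}$ choices for $r$ and the $L_j$, and at most $(2C_1D)^N$ choices for the coefficients $k_j$ at the other positions. These choices confine the nonexceptional part of $v$ to a subspace of dimension at most $r$. It is then determined by at most $r$ of its coordinates, leaving $N^{O(1)}$ possibilities.

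The whole sum has at most $(4eN^\kappa)^N$ terms. Hence the class has at most
$$C_2^NN^{A\varepsilon N}\min(D,N^\kappa)^N$$
members, with $C_2$ independent of $N$. Each contributes at most $(D\sqrt N)^{-\beta N}$. Since $\min(D,N^\kappa)\le D^\beta N^{\kappa(1-\beta)}$, the class contributes at most
$$\big(C_2N^{A\varepsilon+\kappa(1-\beta)-\beta/2}\big)^N.$$
The exponent inside the parentheses is negative, so the sum over the classes tends to zero. ■

## 6. AN UPPER ESTIMATE FOR $m$ PROPORTIONAL TO $n$

**THEOREM 6.1.** *Fix $M\ge2$, $0<\alpha<1$ and $0<\lambda<\ln\frac1{1-\alpha}$, and let $m:=\lfloor\alpha n\rfloor$. For all sufficiently large $n$, every $x\in B_\infty^n$ is within $\ell_\infty$-distance $M^{-\lambda n}$ of the span of $\mathbf 1$ and some $m-1$ digit vectors. In particular,*
$$\sigma_m(B_\infty^n,\mathcal V_M)_\infty\le M^{-\lambda n}.$$

*Proof.* Choose an integer $K$ so large that $\alpha':=\alpha/(1+4/K)$ satisfies $\int_0^{\alpha'}(1-\beta)^{-1}d\beta>\lambda$. Then choose a partition $0=\beta_0<\dots<\beta_q=\alpha'$ and numbers
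$$\kappa_0=0,\qquad0<\kappa_j<\frac{\beta_j}{2(1-\beta_j)}\quad(1\le j<q),$$
such that
$$\lambda':=\sum_{j=0}^{q-1}(\beta_{j+1}-\beta_j)(1+2\kappa_j)>\lambda.$$
Take $b$ from Lemma 5.2. All these choices are independent of $n$.

Split the indices into sets $J_0,\dots,J_{b-1}$ whose sizes differ by at most one. Let $h$ be the least multiple of $b$ with $M^h\ge\sqrt n\ln n$, so that $h=(\frac12+o(1))\log_Mn$. Put
$$S:=\Big\lfloor\frac{m-1}{(1+4/K)h}\Big\rfloor .$$

We construct increasing random subspaces $Y_s$ and residuals $x^s$, for $0\le s\le S$, with
$$x-x^s\in Y_s,\qquad\|x^s\|_\infty\le\epsilon_s.$$
Start from $Y_0:=\operatorname{span}\{\mathbf 1\}$, $x^0:=x$ and $\epsilon_0:=1$.

Given $Y_s$, let $\kappa(s)$ be the largest $\kappa_j$, $j\ge1$, for which $Y_s$ is $\kappa_j$-generic. Put $\kappa(s):=0$ if there is none. Write
$$\frac{M^h}{4\epsilon_s}\,x^s=z+y+\eta,\qquad z\in\mathbb Z^n,\quad y\in Y_s,$$
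so that (5.1) holds with $\kappa=\kappa(s)$. This follows from Lemma 5.1, or from ordinary rounding with $y=0$ when $\kappa(s)=0$.

Since $\|y\|_\infty+\|\eta\|_\infty=o(M^h)$, we have $\|z\|_\infty<M^h/2$ for large $n$. Hence
$$z+\lfloor M^h/2\rfloor\mathbf 1=\sum_{l=0}^{h-1}M^la^l$$
with digit vectors $a^l$.

We now alter $a^l$ on $J_{l\bmod b}$. Independently, each of these entries is kept with probability $1/2$. Otherwise it is increased by one, unless it equals $M-1$, in which case it is decreased by one. Call the resulting digit vector $\tilde a^l$. For $0\le t<h/b$, every coordinate of
$$\sum_{l=tb}^{tb+b-1}M^{l-tb}(a^l-\tilde a^l)$$
is $0$ or $\pm M^j$ with $0\le j<b$. By Lemma 5.2, this vector is a combination of $4b/K$ zero-one vectors.

Let $Y_{s+1}$ be spanned by $Y_s$, the $h$ vectors $\tilde a^l$, and these $4h/K$ zero-one vectors. Then $z+y\in Y_{s+1}$, so we may take
$$x^{s+1}:=4\epsilon_sM^{-h}\eta,\qquad\epsilon_{s+1}:=4C\,n^{-1/2-\kappa(s)}\epsilon_s.\tag{6.1}$$
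By the choice of $S$, the space $Y_S$ is spanned by $\mathbf 1$ and at most $m-1$ digit vectors.

It remains to bound $\kappa(s)$ from below. Put $s_j:=\lceil\beta_jn/h\rceil$ for $0\le j<q$, and $s_q:=S$. For large $n$ these numbers increase with $j$.

Fix $w\in\mathbb Z^n$. Conditionally on all earlier alterations, the next vector $\tilde a^l$ is orthogonal to $w$ with probability at most $\rho(w|_{J_{l\bmod b}})$, where $\rho(0)=1$. During the first $s_j$ steps, each set $J_l$ is used at least $\beta_jn/b$ times. Summing over $w$, we find that for $1\le j<q$ the space $Y_{s_j}$ fails to be $\kappa_j$-generic with probability at most
$$\prod_{l=0}^{b-1}\Big(1+\sum_{v\in\mathbb Z^{J_l},\ 0<\|v\|_1\le n^{1+\kappa_j}}\rho(v)^{\beta_jn/b}\Big)-1.$$
This bound does not depend on $x$. It tends to zero by Lemma 5.3, applied with $N=|J_l|$, with $\beta$ slightly below $\beta_j$, and with $\kappa$ slightly above $\kappa_j$.

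A subspace containing a $\kappa$-generic subspace is itself $\kappa$-generic. So for large $n$ there is an outcome in which $\kappa(s)\ge\kappa_j$ whenever $s_j\le s<s_{j+1}$. For this outcome, (6.1) gives
$$\log_M\frac1{\epsilon_S}\ge\sum_{j=0}^{q-1}(s_{j+1}-s_j)\Big(\frac12+\kappa_j\Big)\log_Mn-O\Big(\frac n{\ln n}\Big)=(\lambda'+o(1))n,$$
uniformly in $x$. Since $\lambda'>\lambda$, the first assertion follows. The second follows from Remark 2.1. ■

The two upper estimates together give the order of the improvement over (1.1).

**COROLLARY 6.1.** *For each $M\ge2$ there is $c_M>0$ such that, for every fixed $0<\alpha<1$, as $n\to\infty$,*
$$\alpha+c_M\frac{\alpha^2}{1-\alpha}-o(1)\le\frac1n\log_M\frac1{\sigma_{\lfloor\alpha n\rfloor}(B_\infty^n,\mathcal V_M)_\infty}\le\alpha+\frac{\alpha^2}{1-\alpha}+o(1).$$

*Proof.* The right inequality follows from Theorem 2.1. Put $c':=c/\log_2M$ and $c_M:=c'/4$. If $1-\alpha\le c'/2$, the left inequality follows from Theorem 4.2, because
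$$\frac{c'\alpha}{1-\alpha}\ge\alpha+\frac{c'\alpha}{2(1-\alpha)}.$$
Otherwise it follows from Theorem 6.1, because $\ln\frac1{1-\alpha}\ge\alpha+\alpha^2/2$. ■

## 7. EXACT REPRESENTATION BY SUBSET SUMS

Let $\operatorname{rk}(n,L)$ be the least $r$ such that any $n$ integers in $[0,2^L)$ are subset sums of some list of $r$ integers, which may have either sign. Equivalently, every vector in $\{0,\dots,2^L-1\}^n$ is an integer combination of $r$ zero-one vectors.

**THEOREM 7.1.** (i) *If $n\le L\le c_0n^2$, then*
$$\frac{c_0n^2}{2L}\le n-\operatorname{rk}(n,L)\le\frac{n^2}L.$$

(ii) *For large $n$, the least $L$ with $\operatorname{rk}(n,L)=n$ lies between $c_0n^2$ and $n^2$.*

(iii) *For fixed $\lambda>0$, as $n\to\infty$,*
$$\frac\lambda{1+\lambda}-o(1)\le\frac{\operatorname{rk}(n,\lfloor\lambda n\rfloor)}n\le1-e^{-\lambda}+o(1).$$

*Proof.* There are $2^{nr}$ lists of $r$ zero-one vectors. The span of each contains at most $2^{Lr}$ points of $\{0,\dots,2^L-1\}^n$, since its elements are determined by at most $r$ coordinates. Hence
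$$\operatorname{rk}(n,L)\ge\frac{nL}{n+L}.$$
This gives the right inequality in (i), the left inequality in (iii), and $\operatorname{rk}(n,n^2)=n$.

Theorem 4.1 with $k=\lfloor c_0n^2/L\rfloor$ gives the left inequality in (i). Taking $L=\lfloor c_0n^2\rfloor$ and using monotonicity in $L$ completes (ii).

For the remaining inequality, let $L=\lfloor\lambda n\rfloor$ and $x\in\{0,\dots,2^L-1\}^n$, and fix $\alpha\in(1-e^{-\lambda},1)$. Apply Theorem 6.1 with $M=2$ to $2^{-L}x$. For large $n$, it places $x$ within distance $1$ of a real combination of at most $\alpha n$ zero-one vectors.

Round the coefficients to the nearest integers. The remainder is an integer vector of $\ell_\infty$-norm at most $n$, so its coordinates are subset sums of the numbers $\pm2^j$ with $1\le2^j\le n$. Thus $\operatorname{rk}(n,L)\le\alpha n+O(\ln n)$, and $\alpha$ may be taken arbitrarily close to $1-e^{-\lambda}$. ■

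## REFERENCES

[B] Banaszczyk, W. (1996), Inequalities for convex bodies and polar reciprocal lattices in $\mathbb R^n$ II: Application of $K$-convexity, *Discrete Comput. Geom.* **16,** 305–311.

[CKSY] Collins, M. J., Kempe, D., Saia, J., and Young, M. (2007), Nonnegative integral subset representations of integer sets, *Inform. Process. Lett.* **101,** 129–133.

[D] Develin, M. (2001), On optimal subset representations of integer sets, *J. Number Theory* **89,** 212–221.

[DT] DeVore, R. A., and Temlyakov, V. N. (1997), Nonlinear approximation in finite-dimensional spaces, *J. Complexity* **13,** 489–508.

[E] Erdős, P. (1945), On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* **51,** 898–902.

[FVY] Fazeli, A., Vardy, A., and Yaakobi, E. (2015), PIR with low storage overhead: Coding instead of replication, arXiv:1505.06241.

[GW] Gärtner, B., and Welzl, E. (2001), A simple sampling lemma: Analysis and applications in geometric optimization, *Discrete Comput. Geom.* **25,** 569–590.

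[Mi] Mills, D. (2006), Some observations on subset sum representations, *Integers* **6,** A25.

[Mo] Moulton, D. P. (2001), Representing powers of numbers as subset sums of small sets, *J. Number Theory* **89,** 193–211.

[NV] Nguyen, H., and Vu, V. (2011), Optimal inverse Littlewood–Offord theorems, *Adv. Math.* **226,** 5298–5319; arXiv:1004.3967.

[PTT] Pouransari, H., Tu, Z., and Tuzel, O. (2020), Least squares binary quantization of neural networks, arXiv:2001.02786.
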